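# LIPSCHITZ MODULUS AND $L_1$-STRUCTURE OF STABLE LINEAR PROGRAMS WITH BANACH LATTICE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask on which Banach spaces the argmin mapping of a linear program can have the Aubin property. The constraints are $Ax\le b$, where $A$ is a bounded operator into a Banach lattice. First, we show that unique solvability for all nearby objectives and right-hand sides already implies the Aubin property under perturbations of all data, and we characterize both properties by a condition on the nominal data. Second, we prove that a nonzero Banach space carries such a program if and only if it is isomorphic to an $L_1$-space. If the constraint space is $\ell_\infty(T)$ or $C(T)$, the decision space must be finite-dimensional, with a sharp bound on its dimension. Finally, we compute the exact Lipschitz modulus whenever it is finite.

**Key words:** *Aubin property, infinite linear programming, Banach lattice, Nürnberger condition, Lipschitz modulus*

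**Mathematics Subject Classification:** *90C31, 49J53, 90C48, 46B42.*

## 1 Introduction

This paper starts from two theorems of Cánovas, Parra and Toledo [7] on linear programs with finitely many variables and constraints. The first says that the argmin mapping has the Aubin property under *full* perturbations (of all data) exactly when it has it under *canonical* ones (of the objective and the right-hand side). The second gives the Lipschitz modulus at the solution $\bar x$ as
$$(\|\bar x\|+1)\max_D\|A_D^{-1}\|, \tag{1.1}$$
where $D$ runs over the optimal bases. The dimension does not appear in (1.1), although bases and compactness are used throughout the proofs. This suggests a question: *on which Banach spaces can a linear program be stable in this sense, and what takes the place of the bases?*

We answer it for constraints $Ax\le b$, where $A$ is a bounded operator from a Banach space $X$ into a Banach lattice $Y$. No separability, reflexivity or compactness is assumed, and the positive cone of $Y$ may have empty interior. Suppose only that the program has exactly one solution for every nearby objective and right-hand side. We prove the following.

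- The solution is a locally Lipschitz function of all the data, including $A$ (Theorem 3.6).
- The space $X$ is isomorphic to an $L_1$-space, and every nonzero such space occurs (Theorem 4.2). For $Y=\ell_\infty(T)$ or $C(T)$, the space $X$ is finite-dimensional. For an infinite-dimensional $Y=L_q$ with $1<q<\infty$, no such program exists (Corollary 4.3).
- Formula (1.1) remains valid when the optimal bases are replaced by the nearly optimal extreme points of the dual feasible set (Theorem 5.1).

Section 2 presents the model, the tools, and a version of the Nürnberger condition that does not count constraints. Section 3 characterizes the Aubin property. Its main step turns an approximate tie between two points into an exact tie in a nearby problem. Section 4 describes the decision space, and Section 5 computes the modulus. We close with an example in which the modulus is determined by inactive constraints.

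The closest earlier results concern $X=\mathbb R^n$. Stable uniqueness in linear semi-infinite optimization was studied by Nürnberger [15]. Its equivalence with the Aubin property under canonical perturbations is in [5], and the corresponding modulus is studied in [4]. Later work on the argmin mapping includes its Hoffman constant [3] and its Lipschitz upper semicontinuity modulus [2]. For linear programs on Banach spaces, the results on Lipschitz moduli known to us concern feasible sets [6, 13]. The case $X=Y$, $A=-I$ of our structure theorem reflects a classical fact: a Banach lattice whose dual cone has an interior point is isomorphic to an $L_1$-space. In the general case $X$ has no order to begin with, and the constraints may be arbitrarily degenerate. Other borrowed ideas are credited where they are used.

## 2 The Model and Preliminaries

We introduce the model, list the classical results that we use, and then define the condition on the nominal data.

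### 2.1 The model

Let $X\neq\{0\}$ be a real Banach space and $Y$ a real Banach lattice. For $c\in X^*$, a bounded linear operator $A:X\to Y$ and $b\in Y$, consider
$$P(c,a,b)\big|_{a=A}:\qquad \text{minimize } \langle c,x\rangle\quad\text{subject to } Ax\le b .$$
We write $p=(c,A,b)$, denote this problem by $P(p)$, and set $\|p\|:=\max\{\|c\|,\|A\|,\|b\|\}$. The vector $b-Ax$ is the *slack* of $x$. The set of optimal solutions is $\mathcal S(p)$, and $\mathcal S_{\bar A}(c,b):=\mathcal S(c,\bar A,b)$.

For $Y=\ell_\infty(T)$ the constraints read $\langle a_t,x\rangle\le b_t$, $t\in T$, and $\|A\|=\sup_t\|a_t\|<\infty$. With $T$ finite and $X=\mathbb R^n$, these are the model and the norm of [7].

Throughout, we fix $\bar p=(\bar c,\bar A,\bar b)$ and $\bar x\in\mathcal S(\bar p)$, and put $\bar s:=\bar b-\bar A\bar x\ge0$.

The mapping $\mathcal S$ has the *Aubin property* at $(\bar p,\bar x)$ if there are $\kappa\ge0$ and neighborhoods $U$ of $\bar x$ and $W$ of $\bar p$ such that
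$$d(x',\mathcal S(p))\le\kappa\|p-p'\|\qquad\text{for all } p,p'\in W,\ x'\in\mathcal S(p')\cap U.$$
The infimum of these $\kappa$ is $\operatorname{lip}\mathcal S(\bar p,\bar x)$. The same definitions apply to $\mathcal S_{\bar A}$. *Single-valued* always means that the value has exactly one element.

### 2.2 Tools from convex analysis and Banach lattices

For $\eta\ge0$, a functional $u^*$ is an *$\eta$-subgradient* of a convex function $f$ at $u\in\operatorname{dom}f$ if $f(z)\ge f(u)+\langle u^*,z-u\rangle-\eta$ for all $z$.

**Theorem 2.1.** (Brøndsted–Rockafellar [1]) *Let $f$ be a proper lower semicontinuous convex function on a Banach space, and let $u^*$ be an $\eta$-subgradient of $f$ at $u$. Then there are $w$ and $w^*\in\partial f(w)$ with $\|w-u\|\le\sqrt\eta$ and $\|w^*-u^*\|\le\sqrt\eta$.*

*Robinson's constraint qualification* (RCQ) holds at $b$ if the system $\bar Ax\le b'$ is consistent for all $b'$ near $b$. Assume this, and let $s=b-\bar Ax\ge0$. The Robinson–Ursescu open mapping theorem [8, 16], applied to $z\mapsto\bar Az+Y_+$, gives $\gamma>0$ such that
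$$\|y\|\le\gamma\ \Longrightarrow\ \bar Az\le s+y\ \text{ for some } z \text{ with }\|z\|\le1. \tag{2.1}$$
Applying a positive functional and taking the supremum over $y$, we obtain
$$\gamma\|\mu\|\le\langle\mu,s\rangle+\|\bar A^*\mu\|\qquad\text{for all }\mu\in Y_+^*. \tag{2.2}$$

Our reference for Banach lattices is [14]. For $\lambda\in Y_+^*$ and $y\in Y$,
$$\langle\lambda,y^+\rangle=\max\{\langle\sigma,y\rangle\mid 0\le\sigma\le\lambda\}, \tag{2.3}$$
and the maximizers form the subdifferential of $\langle\lambda,(\cdot)^+\rangle$ at $y$.

Let $L^1(\lambda)$ be obtained from $Y$ with the seminorm $\langle\lambda,|\cdot|\rangle$ by factoring out the null ideal and completing. The canonical map $J_\lambda:Y\to L^1(\lambda)$ is a lattice homomorphism with dense range, and $\|J_\lambda\|\le\|\lambda\|$. The norm of $L^1(\lambda)$ is additive on the positive cone. By Kakutani's theorem [10], we may therefore identify $L^1(\lambda)$ with a space $L_1(\omega)$, where $\omega$ is a disjoint sum of finite measures. Its dual is $L_\infty(\omega)$, and $J_\lambda^*1=\lambda$. The adjoint $J_\lambda^*$ is an order isomorphism from $L_\infty(\omega)$ onto the ideal generated by $\lambda$ in $Y^*$.

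### 2.3 Multipliers and the Nürnberger condition

The dual feasible set and its $\varepsilon$-optimal part are
$$\Lambda:=\{\lambda\in Y_+^*\mid \bar A^*\lambda=-\bar c\},\qquad \Lambda_\varepsilon:=\{\lambda\in\Lambda\mid\langle\lambda,\bar s\rangle\le\varepsilon\}\quad(\varepsilon\ge0).$$
Let $\mathcal T_\varepsilon$ be the set of extreme points of $\Lambda$ that belong to $\Lambda_\varepsilon$. We also put
$$v(b):=\inf\{\langle\bar c,x\rangle\mid\bar Ax\le b\},\qquad \Lambda(b):=\{\lambda\in\Lambda\mid\langle\lambda,b\rangle=-v(b)\}.$$
Weak duality reads $v(b)\ge-\langle\lambda,b\rangle$ for $\lambda\in\Lambda$. Moreover $\Lambda(\bar b)=\Lambda_0$, and
$$\langle\lambda,b-\bar Ax\rangle=\langle\bar c,x\rangle-v(b)\qquad\text{for }\lambda\in\Lambda(b),\ x\in X. \tag{2.4}$$

The next lemma is standard convex duality.

**Lemma 2.2.** *Assume RCQ at $\bar b$. There are $K>0$ and an open ball $V$ centered at $\bar b$ such that, for each $b\in V$, the value $v(b)$ is finite and $\Lambda(b)=-\partial v(b)$. This set contains an extreme point of $\Lambda$, and all its elements satisfy*
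$$\|\lambda\|\le K,\qquad\langle\lambda,\bar s\rangle\le2K\|b-\bar b\|.$$

*Proof.* The function $v$ is convex, finite at $\bar b$, and bounded above near $\bar b$ by (2.1). Hence it is proper and $K$-Lipschitz on some open ball $V$ around $\bar b$. For $b\in V$, the set $\partial v(b)$ is nonempty, weak\* compact and bounded by $K$.

Let $-\lambda\in\partial v(b)$. The inequality $v(b+\bar Az+y)\le v(b)+\langle\bar c,z\rangle$, valid for $z\in X$ and $y\ge0$, gives $\lambda\in\Lambda$. The identity $v(tb)=tv(b)$ for $t>0$ gives $\langle\lambda,b\rangle=-v(b)$. Thus $-\partial v(b)\subset\Lambda(b)$, and weak duality gives the reverse inclusion.

The set $\Lambda(b)$ is the face of $\Lambda$ on which $\langle\cdot,b\rangle$ is minimal. By the Krein–Milman theorem it contains an extreme point of $\Lambda$. Finally, $\langle\lambda,\bar s\rangle=\langle\lambda,\bar b-b\rangle+v(\bar b)-v(b)\le 2K\|b-\bar b\|$. □

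**Definition 2.3.** The *Nürnberger condition* (NC) holds at $(\bar p,\bar x)$ if RCQ holds at $\bar b$ and there are $\varepsilon_0,\rho>0$ such that
$$\langle\lambda,|\bar Ad|\rangle\ge\rho\|d\|\qquad\text{for all }\lambda\in\Lambda_{\varepsilon_0},\ d\in X. \tag{2.5}$$

**Remark 2.4.** Let $X=\mathbb R^n$ and $Y=\ell_\infty^m$. Then RCQ is the Slater condition, and under it the sets $\Lambda_\varepsilon$ are compact and decrease to $\Lambda_0$. So (2.5) holds for some $\varepsilon_0,\rho$ if and only if the vectors $\bar a_t$ with $\lambda_t>0$ span $\mathbb R^n$ for each $\lambda\in\Lambda_0$. By Carathéodory's theorem, this means that $-\bar c$ is not a nonnegative combination of fewer than $n$ active vectors. Thus NC agrees with the condition used in [5, 7].

## 3 Characterization of the Aubin Property

We first prove that stable uniqueness implies NC, and then that NC implies Lipschitz dependence on all data. The following lemma shows how the quantity in (2.5) controls uniqueness.

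**Lemma 3.1.** *Let $Ax\le b$, $\lambda\in Y^*_+$ and $\langle\lambda,b-Ax\rangle=0$.*

*(i) Suppose that $\langle\lambda,|Az|\rangle=0$. For $\theta>0$ put $b_\theta:=b\vee A(x+\theta z)$. Then $\|b_\theta-b\|\le\theta\|Az\|$, and both $x$ and $x+\theta z$ belong to $\mathcal S(-A^*\lambda,A,b_\theta)$.*

*(ii) Suppose that $\langle\lambda,|Ad|\rangle\ge r\|d\|$ for all $d\in X$. Then $\mathcal S(c,A,b)=\{x\}$ whenever $\|c+A^*\lambda\|<r$.*

*Proof.* Put $s:=b-Ax$.

(i) We have $0\le b_\theta-b=(\theta Az-s)^+\le\theta|Az|$. The slacks of $x$ and $x+\theta z$ for $b_\theta$ are $s\vee\theta Az$ and $(s-\theta Az)^+$. Both lie between $0$ and $s+\theta|Az|$, so $\lambda$ annihilates them. Both points are therefore optimal, because
$$\langle-A^*\lambda,x'\rangle=\langle\lambda,b_\theta-Ax'\rangle-\langle\lambda,b_\theta\rangle\qquad\text{for all }x'.$$

(ii) Let $x'$ be feasible, with slack $s'$. Since $|A(x'-x)|\le s+s'$,
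$$r\|x'-x\|\le\langle\lambda,s'\rangle=\langle-A^*\lambda,x'-x\rangle.$$
Hence $\langle c,x'-x\rangle\ge(r-\|c+A^*\lambda\|)\|x'-x\|$. □

When (2.5) fails, we only have unit vectors for which $\langle\lambda,|\bar Ad|\rangle$ is small, and they need not have a nonzero limit point. The next proof makes this quantity exactly zero by three small corrections.

**Theorem 3.2.** *If $\mathcal S_{\bar A}$ is single-valued on a neighborhood of $(\bar c,\bar b)$, then NC holds at $(\bar p,\bar x)$.*

*Proof.* All nearby problems are consistent, so RCQ holds at every $b$ near $\bar b$. Suppose that NC fails. Then there are $\hat\lambda_k\in\Lambda_{1/k}$ and unit vectors $d_k$ with $\langle\hat\lambda_k,|\bar Ad_k|\rangle\to0$.

*Step 1: exact complementarity.* The function $\hat v(b):=\sup_{\lambda\in\Lambda}\langle-\lambda,b\rangle$ is proper, convex and lower semicontinuous. It satisfies $\hat v\le v$, with equality on the ball $V$ of Lemma 2.2. Since $-\langle\hat\lambda_k,\bar b\rangle\ge v(\bar b)-1/k$, the functional $-\hat\lambda_k$ is a $1/k$-subgradient of $\hat v$ at $\bar b$.

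Theorem 2.1 gives $b_k\to\bar b$ and $-\lambda_k\in\partial\hat v(b_k)$ with $\|\lambda_k-\hat\lambda_k\|\to0$. From now on $k$ is large. Then $\partial \hat v(b_k)\subset\partial v(b_k)$, so $\lambda_k\in\Lambda(b_k)$ and $\|\lambda_k\|\le K$. By hypothesis, $P(\bar c,\bar A,b_k)$ has a solution $x_k$. Call its slack $s_k$. By (2.4) and the choice of $d_k$,
$$\langle\lambda_k,s_k\rangle=0,\qquad\eta_k:=\langle\lambda_k,|\bar Ad_k|\rangle\to0.$$

*Step 2: annihilating the positive part.* The function $\psi(z):=\langle\lambda_k,(\bar Az)^+\rangle$ is continuous, convex and nonnegative, and $\psi(d_k)\le\eta_k$. Thus $0$ is an $\eta_k$-subgradient of $\psi$ at $d_k$. Theorem 2.1, the chain rule and (2.3) give $w_k\in X$ and $0\le\sigma_k\le\lambda_k$ such that
$$\|w_k-d_k\|\le\sqrt{\eta_k},\qquad\|\bar A^*\sigma_k\|\le\sqrt{\eta_k},\qquad\langle\sigma_k,\bar Aw_k\rangle=\langle\lambda_k,(\bar Aw_k)^+\rangle.$$
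The last equality implies $\langle\lambda_k-\sigma_k,(\bar Aw_k)^+\rangle=0$. Hence $\lambda_k-\sigma_k$ belongs to the weak\* closed convex cone
$$M_k:=\{\mu\in Y_+^*\mid\langle\mu,s_k+(\bar Aw_k)^+\rangle=0\}.$$
Put $c_k':=-\bar A^*(\lambda_k-\sigma_k)$. Then $\|c_k'-\bar c\|\le\sqrt{\eta_k}$ and
$$\langle c_k',w_k\rangle\le\langle\lambda_k,|\bar Aw_k|\rangle\le\eta_k+K\|\bar A\|\sqrt{\eta_k}=:\eta_k'. \tag{3.1}$$

*Step 3: annihilating both parts.* Let $G_k:=\bar A^*M_k$. By (2.2) at $b_k$, there is $\gamma_k>0$ with $\gamma_k\|\mu\|\le\|\bar A^*\mu\|$ on $M_k$. So $G_k$ meets every closed ball in a weak\* compact set, and the Krein–Šmulian theorem shows that $G_k$ is weak\* closed. By the bipolar theorem, $G_k$ is the polar cone of
$$C_k:=\{z\in X\mid\langle\mu,\bar Az\rangle\le0\text{ for all }\mu\in M_k\}.$$

We have $w_k\in C_k$ and $-c_k'\in G_k$. By (3.1), $-c_k'$ is an $\eta_k'$-subgradient of the indicator function of $C_k$ at $w_k$. The normal cone to $C_k$ at a point $z$ is $\{g\in G_k\mid\langle g,z\rangle=0\}$. So Theorem 2.1 gives $z_k\in C_k$ and $\mu_k\in M_k$ such that, with $c_k:=-\bar A^*\mu_k$,
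$$\|z_k-w_k\|\le\sqrt{\eta_k'},\qquad\|c_k-c_k'\|\le\sqrt{\eta_k'},\qquad\langle\mu_k,\bar Az_k\rangle=0.$$
Every $\sigma$ with $0\le\sigma\le\mu_k$ belongs to $M_k$, and so satisfies $\langle\sigma,\bar Az_k\rangle\le0$. By (2.3), $\langle\mu_k,(\bar Az_k)^+\rangle=0$. Since $|y|=2y^+-y$, we conclude that
$$\langle\mu_k,|\bar Az_k|\rangle=0.$$

Now $(c_k,b_k)\to(\bar c,\bar b)$, $\|z_k\|\to1$ and $\langle\mu_k,s_k\rangle=0$. Lemma 3.1(i), with $\theta=1/k$, produces parameters converging to $(\bar c,\bar b)$ at which $\mathcal S_{\bar A}$ contains two distinct points. This contradicts the hypothesis. □

We now construct the substitute for an optimal basis. The link between extremality and density in $L_1$ used in part (i) is the classical argument of Naimark and Douglas; see [9].

**Lemma 3.3.** *Assume NC, and let $\lambda\in\mathcal T_\varepsilon$ with $0\le\varepsilon\le\varepsilon_0$.*

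*(i) The operator $A_\lambda:=J_\lambda\bar A$ is an isomorphism from $X$ onto $L^1(\lambda)$. The operator $B_\lambda:=A_\lambda^{-1}J_\lambda:Y\to X$ satisfies*
$$B_\lambda\bar A=I,\qquad\langle\lambda,|y-\bar AB_\lambda y|\rangle=0,\qquad\rho\|B_\lambda y\|\le\langle\lambda,|y|\rangle\qquad(y\in Y). \tag{3.2}$$

*(ii) There are $x_\lambda$ and $b_\lambda\ge\bar Ax_\lambda$ with*
$$\langle\lambda,b_\lambda-\bar Ax_\lambda\rangle=0,\qquad\|x_\lambda-\bar x\|\le\varepsilon/\rho,\qquad\|b_\lambda-\bar b\|\le\varepsilon\|\bar A\|/\rho.$$

*Proof.* (i) By (2.5), $\|A_\lambda d\|\ge\rho\|d\|$, so $A_\lambda$ is injective and has closed range. If it is not onto, there is $h\in L_\infty(\omega)$ with $\|h\|_\infty=1$ and $A_\lambda^*h=0$. Then $J_\lambda^*(1+h)$ and $J_\lambda^*(1-h)$ are distinct points of $\Lambda$ with midpoint $\lambda$, which is impossible. The relations (3.2) follow from the definition of $B_\lambda$ and $\|A_\lambda^{-1}\|\le1/\rho$.

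(ii) Put $x_\lambda:=\bar x+B_\lambda\bar s$ and $b_\lambda:=\bar b\vee\bar Ax_\lambda$. Then
$$b_\lambda-\bar Ax_\lambda=(\bar s-\bar AB_\lambda\bar s)^+,\qquad 0\le b_\lambda-\bar b=(\bar AB_\lambda\bar s-\bar s)^+\le|\bar AB_\lambda\bar s|.$$
The three assertions follow from (3.2). □

Under NC we write
$$L_\varepsilon:=\sup_{\lambda\in\mathcal T_\varepsilon}\|B_\lambda\|\qquad(0\le\varepsilon\le\varepsilon_0).$$
The set $\mathcal T_\varepsilon$ is nonempty by Lemma 2.2 and bounded by (2.2). Hence $L_\varepsilon$ is finite.

In [7], the passage from local estimates to a Lipschitz constant relies on a theorem of Li [12]. Here we use a telescoping sum of multipliers.

**Lemma 3.4.** *Assume NC and let $0<\varepsilon\le\varepsilon_0$. There is an open ball $V_\varepsilon\subset V$ centered at $\bar b$ such that $P(\bar c,\bar A,b)$ has a unique solution $\xi(b)$ for each $b\in V_\varepsilon$, and $\xi$ is $L_\varepsilon$-Lipschitz on $V_\varepsilon$.*

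*Proof.* By Lemma 2.2, we can choose $V_\varepsilon$ so that $\Lambda(b)\subset\Lambda_\varepsilon$ for all $b\in V_\varepsilon$. Take $\lambda\in\Lambda(b)$ and two feasible points $x,x'$, with slacks $s,s'$. By (2.5) and (2.4),
$$\rho\|x-x'\|\le\langle\lambda,s+s'\rangle=\langle\bar c,x\rangle+\langle\bar c,x'\rangle-2v(b).$$
So every minimizing sequence is Cauchy, and the solution exists and is unique.

Let $b,b'\in V_\varepsilon$, $N\in\mathbb N$ and $\Delta:=(b'-b)/N$. For $i=0,\dots,N$, let $x_i:=\xi(b+i\Delta)$, let $s_i$ be its slack, and choose $\lambda_i\in\Lambda(b+i\Delta)\cap\mathcal T_\varepsilon$. Then $\langle\lambda_i,s_i\rangle=0$, and so $B_{\lambda_i}s_i=0$. Applying $B_{\lambda_i}$ to the identity $\bar A(x_{i+1}-x_i)=\Delta+s_i-s_{i+1}$ gives
$$\|x_{i+1}-x_i\|\le L_\varepsilon\|\Delta\|+\rho^{-1}\langle\lambda_i,s_{i+1}\rangle.$$
Since $\bar A^*(\lambda_i-\lambda_{i+1})=0$,
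$$\langle\lambda_i,s_{i+1}\rangle\le\langle\lambda_i,s_{i+1}\rangle+\langle\lambda_{i+1},s_i\rangle=\langle\lambda_i-\lambda_{i+1},s_{i+1}-s_i\rangle=\langle\lambda_i-\lambda_{i+1},\Delta\rangle.$$
Summing over $i$, we obtain
$$\|\xi(b')-\xi(b)\|\le L_\varepsilon\|b'-b\|+\rho^{-1}\langle\lambda_0-\lambda_N,\Delta\rangle\le\Big(L_\varepsilon+\frac{2K}{\rho N}\Big)\|b'-b\|.$$
Let $N\to\infty$. □

Perturbations of the operator can be moved to the right-hand side by a contraction argument, in the manner of Robinson [17].

**Theorem 3.5.** *Assume NC and let $0<\varepsilon\le\varepsilon_0$. For all sufficiently small $\alpha>0$, the problem $P(p)$ has a unique solution $x(p)$ whenever $\|p-\bar p\|\le\alpha$. For any two such parameters $p=(c,A,b)$ and $p'=(c',A',b')$,*
$$\|x(p)-x(p')\|\le\frac{L_\varepsilon}{1-\alpha L_\varepsilon}\big(\|b-b'\|+\|A-A'\|\,\|x(p')\|\big). \tag{3.3}$$
*Moreover, $\|x(p)-\bar x\|\le\alpha L_\varepsilon(\|\bar x\|+2)$.*

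*Proof.* Take $\alpha$ so small that $\alpha(\|\bar x\|+2)$ is less than the radius of $V_\varepsilon$, and
$$\alpha L_\varepsilon(\|\bar x\|+2)\le1,\qquad\alpha(1+2K)<\rho.$$
Let $\|p-\bar p\|\le\alpha$. On the closed ball of radius $1$ around $\bar x$, define
$$\Phi(x):=\xi\big(b-(A-\bar A)x\big).$$
By Lemma 3.4, $\|\Phi(x)-\bar x\|\le\alpha L_\varepsilon(\|\bar x\|+2)\le1$, and $\Phi$ has Lipschitz constant $\alpha L_\varepsilon\le1/2$. Let $x=x(p)$ be its fixed point.

Put $\beta:=b-(A-\bar A)x$ and take $\lambda\in\Lambda(\beta)$. The slack $b-Ax=\beta-\bar Ax$ is nonnegative and is annihilated by $\lambda$. Furthermore,
$$\langle\lambda,|Ad|\rangle\ge(\rho-K\alpha)\|d\|\quad(d\in X),\qquad\|c+A^*\lambda\|\le\alpha+K\alpha<\rho-K\alpha.$$
Lemma 3.1(ii) gives $\mathcal S(p)=\{x\}$.

With $x':=x(p')$, the two fixed point equations give
$$\|x-x'\|\le L_\varepsilon\big(\|b-b'\|+\|A-A'\|\,\|x'\|+\alpha\|x-x'\|\big),$$
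which is (3.3). □

We can now state the characterization.

**Theorem 3.6.** *Let $\bar x\in\mathcal S(\bar p)$. The following are equivalent:*

*(i) $\mathcal S$ is single-valued and Lipschitz continuous on a neighborhood of $\bar p$;*

*(ii) $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$;*

*(iii) $\mathcal S_{\bar A}$ has the Aubin property at $((\bar c,\bar b),\bar x)$;*

*(iv) $\mathcal S_{\bar A}$ is single-valued on a neighborhood of $(\bar c,\bar b)$;*

*(v) $\mathcal S(\bar c,\cdot,\cdot)$ is single-valued on a neighborhood of $(\bar A,\bar b)$;*

*(vi) NC holds at $(\bar p,\bar x)$.*

*Proof.* The implications (i)⇒(ii)⇒(iii) and (i)⇒(v) are immediate. Theorem 3.2 is (iv)⇒(vi), and Theorem 3.5 gives (vi)⇒(i).

(iii)⇒(iv). We use Kenderov's argument for monotone mappings [11]. For $(c,b)$ near $(\bar c,\bar b)$, the Aubin property provides $x\in\mathcal S_{\bar A}(c,b)\cap U$. Let $x'$ be any element of $\mathcal S_{\bar A}(c,b)$, and let $g\in X^*$. The Aubin property also provides $x_t\in\mathcal S_{\bar A}(c+tg,b)$ with $x_t\to x$ as $t\downarrow0$. From $\langle c+tg,x_t-x'\rangle\le0\le\langle c,x_t-x'\rangle$ we get $\langle g,x-x'\rangle\le0$. Since $g$ is arbitrary, $x'=x$.

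(v)⇒(iv). We have $\bar c\ne0$, since otherwise Lemma 3.1(i) with $\lambda=0$ would contradict (v). Choose $e$ with $\langle\bar c,e\rangle=1$ and put $R_cx:=x+\langle c-\bar c,x\rangle e$. Then $R_c^*\bar c=c$. For $c$ near $\bar c$ the operator $R_c$ is invertible, and $R_c^{-1}\to I$ as $c\to\bar c$. The identity
$$R_c\,\mathcal S(c,\bar A,b)=\mathcal S(\bar c,\bar AR_c^{-1},b)$$
gives (iv). □

We call $P(\bar p)$ *stable* when it has a solution $\bar x$ for which these conditions hold.

## 4 Structure of the Decision Space

Lemma 3.3 shows that the decision space of a stable program is isomorphic to an $L_1$-space. To make this quantitative, we use the *radius of uniqueness* $\bar r$. It is the supremum of all $r>0$ for which there is a neighborhood $W$ of $\bar b$ such that $\mathcal S_{\bar A}(c,b)$ is a singleton whenever $\|c-\bar c\|<r$ and $b\in W$.

**Proposition 4.1.** *If $P(\bar p)$ is stable, then*
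$$\bar r=\lim_{\varepsilon\downarrow0}\ \inf_{\lambda\in\mathcal T_\varepsilon}\frac1{\|A_\lambda^{-1}\|},$$
*where $A_\lambda^{-1}$ acts from $L^1(\lambda)$ to $X$.*

*Proof.* The limit exists by monotonicity. Let $r>0$ be smaller than it, and choose $\varepsilon>0$ with $\|A_\lambda^{-1}\|\le1/r$ on $\mathcal T_\varepsilon$. For $b\in V_\varepsilon$, take $\lambda\in\Lambda(b)\cap\mathcal T_\varepsilon$. Lemma 3.1(ii) gives $\mathcal S_{\bar A}(c,b)=\{\xi(b)\}$ whenever $\|c-\bar c\|<r$. This proves '$\ge$'.

Conversely, let $r$ and $W$ be as in the definition of $\bar r$, with $W$ open. By Lemma 3.3(ii), we can choose $\varepsilon>0$ such that $b_\lambda\in W$ for all $\lambda\in\mathcal T_\varepsilon$. Suppose that $\|A_\lambda^{-1}\|>1/r$ for one of these $\lambda$. Then there is $h\in L_\infty(\omega)$ with $\|h\|_\infty=1$ and $\|A_\lambda^*h\|<r$. After a change of sign we may assume $\operatorname{ess\,sup}h=1$.

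The functions $h_t:=\min\{th,1\}$ converge to $h$ in $L_\infty(\omega)$ as $t\downarrow1$. Fix $t>1$ with $\|A_\lambda^*h_t\|<r$. Then $h_t=1$ on a set $E$ with $0<\omega(E)<\infty$. Put
$$\mu:=J_\lambda^*(1-h_t),\qquad c:=-\bar A^*\mu=\bar c+A_\lambda^*h_t,\qquad z:=A_\lambda^{-1}1_E\ne0.$$
Since $0\le\mu\le(1+t)\lambda$, we have $\langle\mu,b_\lambda-\bar Ax_\lambda\rangle=0$. Also $\langle\mu,|\bar Az|\rangle=\int_E(1-h_t)\,d\omega=0$. Lemma 3.1(i), with $\theta$ small, gives two solutions for the objective $c$ and a right-hand side in $W$. As $\|c-\bar c\|<r$, this is a contradiction. □

**Theorem 4.2.** *A nonzero Banach space $X$ is the decision space of a stable program, for some Banach lattice $Y$, if and only if $X$ is isomorphic to an $L_1$-space. If $P(\bar p)$ is stable and $\lambda\in\mathcal T_0$, then the Banach–Mazur distance from $X$ to $L^1(\lambda)$ is at most*
$$\chi:=\frac{\|\bar A\|\,\|\lambda\|}{\bar r}.$$

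*Proof.* Let $P(\bar p)$ be stable. The set $\mathcal T_0$ is nonempty by Lemma 2.2. For $\lambda\in\mathcal T_0$, Lemma 3.3 shows that $A_\lambda$ is an isomorphism onto $L^1(\lambda)$. We have $\|A_\lambda\|\le\|\lambda\|\|\bar A\|$, and $\|A_\lambda^{-1}\|\le1/\bar r$ by Proposition 4.1.

Conversely, let $Q:X\to L_1(\omega)$ be an isomorphism. Take $Y=L_1(\omega)$, $\bar A=-Q$, $\bar b=0$ and $\langle\bar c,x\rangle=\int Qx\,d\omega$. Then $\bar x=0$ is optimal, and RCQ holds because $\bar A$ is onto. The only element $\lambda$ of $\Lambda$ is the integral, and $\langle\lambda,|\bar Ad|\rangle=\|Qd\|$. So NC holds. □

In particular, no infinite-dimensional reflexive space carries a stable program, whatever lattice is used. The choice of lattice can impose further restrictions.

**Corollary 4.3.** *Let $P(\bar p)$ be stable, and let $\lambda\in\mathcal T_0$ and $\chi$ be as above.*

*(i) If $Y=\ell_\infty(T)$, or $Y=C(T)$ with $T$ compact, then $\dim X\le\chi$.*

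*(ii) If $Y$ is an $L_q$-space with $1<q<\infty$, then $\dim X\le\chi^{q/(q-1)}$.*

*(iii) If $Y^*$ has order continuous norm, then $X$ is finite-dimensional and $Y$ has an order unit. In particular, $Y$ cannot be $c_0$ or an infinite-dimensional $L_q$-space with $1<q<\infty$.*

*Proof.* Write $L^1(\lambda)=L_1(\omega)$. This space has the same dimension as $X$. So there are pairwise disjoint sets $E_i$ of finite positive measure, $\dim X$ in number if $X$ is finite-dimensional, and infinitely many otherwise. Put
$$\lambda_i:=J_\lambda^*1_{E_i},\qquad d_i:=A_\lambda^{-1}\big(1_{E_i}/\omega(E_i)\big).$$
The $\lambda_i$ are positive and pairwise disjoint in $Y^*$, and their finite sums are at most $\lambda$. Since $\langle\lambda_i,\bar Ad_i\rangle=1$ and $\|d_i\|\le1/\bar r$,
$$\|\lambda_i\|\ge\bar r/\|\bar A\|\qquad\text{for all }i. \tag{4.1}$$

In case (i), the norm of $Y^*$ is additive on positive elements, so $\sum_i\|\lambda_i\|\le\|\lambda\|$. In case (ii), disjointness gives $\sum_i\|\lambda_i\|^{q'}\le\|\lambda\|^{q'}$ with $q'=q/(q-1)$. Both bounds now follow from (4.1).

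In case (iii), order bounded disjoint sequences in $Y^*$ converge to zero in norm [14, Section 2.4]. So (4.1) forces $\dim X<\infty$. Choose a basis $e_1,\dots,e_n$ of $X$ in which every point of the unit ball has coordinates in $[-1,1]$. For $\|y\|\le\gamma$, apply (2.1) at $\bar b$ to $-|y|$. This gives
$$|y|\le\bar s+\sum_{j=1}^n|\bar Ae_j|,$$
so the right-hand side is an order unit. The spaces listed in (iii) have order continuous duals and no order unit. □

**Remark 4.4.** (i) The two dimension bounds are attained. Let $X=Y=\ell_q^n$ with $1<q\le\infty$, $\bar A=-I$, $\bar b=0$ and $\bar c=(1,\dots,1)$. Then $\lambda=(1,\dots,1)$, $\bar r=1$ and $\chi=n^{1-1/q}$.

(ii) The lattice order is needed in Theorem 4.2. On a Hilbert space $H$, the constraint $\|x-b_1\|\le b_0$ is a linear inequality for the Lorentz cone in $H\times\mathbb R$. The solution $b_1-b_0c/\|c\|$ is unique and locally Lipschitz for $c\ne0$ and $b_0>0$.

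(iii) Uniqueness under perturbations of $b$ alone is not enough. Let $X=Y=\ell_2$ and $\bar A=-I$, and let $\bar c$ have positive coordinates. Then $-b$ is the unique solution for every $b$.

## 5 Lipschitz Modulus

The operators $B_\lambda$ play the role of the inverse basis matrices. In the setting of Remark 2.4, we have $\mathcal T_\varepsilon=\mathcal T_0$ for small $\varepsilon$. Under NC the supports of its elements are the optimal bases $D$, and $B_\lambda y=A_D^{-1}y_D$. So the next theorem contains (1.1).

The lower estimate adapts two devices from [7]: relaxing the nonbasic constraints, and perturbing the operator by a rank-one term.

**Theorem 5.1.** *If $P(\bar p)$ is stable, then*
$$\operatorname{lip}\mathcal S(\bar p,\bar x)=(\|\bar x\|+1)\operatorname{lip}\mathcal S_{\bar A}((\bar c,\bar b),\bar x)=(\|\bar x\|+1)\lim_{\varepsilon\downarrow0}\ \sup_{\lambda\in\mathcal T_\varepsilon}\|B_\lambda\|.$$

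*Proof.* Put $L:=\lim_{\varepsilon\downarrow0}L_\varepsilon$. In Theorem 3.5, let $\alpha\downarrow0$ and then $\varepsilon\downarrow0$. This shows that the full modulus is at most $(\|\bar x\|+1)L$ and the canonical modulus is at most $L$.

For the reverse inequalities, let $0<\varepsilon\le\varepsilon_0$, $\lambda\in\mathcal T_\varepsilon$ and $y\in Y$ with $\|y\|=1$. Take $x_\lambda,b_\lambda$ from Lemma 3.3(ii), and put
$$s:=b_\lambda-\bar Ax_\lambda,\qquad w:=\bar AB_\lambda y-y,\qquad\tilde b:=b_\lambda+\varepsilon w^+,\qquad x':=x_\lambda+\varepsilon B_\lambda y.$$
Then
$$\tilde b-\bar Ax_\lambda=s+\varepsilon w^+,\qquad\tilde b+\varepsilon y-\bar Ax'=s+\varepsilon w^-.$$
Both slacks are nonnegative, and $\lambda$ annihilates them by (3.2). By Lemma 3.1(ii),
$$\mathcal S_{\bar A}(\bar c,\tilde b)=\{x_\lambda\},\qquad\mathcal S_{\bar A}(\bar c,\tilde b+\varepsilon y)=\{x'\}. \tag{5.1}$$
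The difference quotient of this pair of canonical perturbations is $\|B_\lambda y\|$.

Next choose $u\in X^*$ with $\|u\|=1$ and $\langle u,x'\rangle=\|x'\|$. Define
$$\tau:=\frac{\varepsilon}{\|x'\|+1},\qquad A':=\bar A-\tau\langle u,\cdot\rangle y,\qquad b':=\tilde b+\tau y.$$
Then $b'-A'x'=s+\varepsilon w^-$. Moreover,
$$\langle\lambda,|A'd|\rangle\ge(\rho-\tau\|\lambda\|)\|d\|\quad(d\in X),\qquad\|\bar c+A'^*\lambda\|\le\tau\|\lambda\|.$$
The set $\Lambda_{\varepsilon_0}$ is bounded, so $2\tau\|\lambda\|<\rho$ for small $\varepsilon$. Lemma 3.1(ii) then gives $\mathcal S(\bar c,A',b')=\{x'\}$, and
$$\frac{\|x'-x_\lambda\|}{\|(\bar c,A',b')-(\bar c,\bar A,\tilde b)\|}=\frac{\varepsilon\|B_\lambda y\|}{\tau}=(\|x'\|+1)\|B_\lambda y\|. \tag{5.2}$$

Now let $\varepsilon\downarrow0$, choosing $\lambda$ and $y$ so that $\|B_\lambda y\|\to L$. We have $\|w\|\le\|\bar A\|L_{\varepsilon_0}+1$. Together with Lemma 3.3(ii), this shows that all the parameters above converge to the nominal ones, and that $x_\lambda,x'\to\bar x$. Relations (5.1) and (5.2) give the two lower bounds. □

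The final example shows that $\mathcal T_\varepsilon$ cannot be replaced by $\mathcal T_0$ in Theorem 5.1.

**Example 5.2.** Let $X=\ell_1$, and let $Y$ be the lattice of sequences $y=(y_{i1},y_{i2})_{i\ge1}$ with norm $\sum_i\max\{|y_{i1}|,|y_{i2}|\}$. Fix $\bar x\in\ell_1$ and consider
$$\begin{array}{ll}\text{minimize}&\sum_i x_i\\[2pt] \text{subject to}&-x_i\le-\bar x_i,\\[2pt] &-\tfrac13x_i\le-\tfrac13\bar x_i+2^{-i},\qquad i=1,2,\dots\end{array}$$
The solution is $\bar x$, and every constraint of the second kind is inactive there.

The system is consistent for every $b\in Y$. The set $\Lambda$ consists of the nonnegative sequences with $\lambda_{i1}+\lambda_{i2}/3=1$ for all $i$. Hence $\langle\lambda,|\bar Ad|\rangle=\|d\|$ on $\Lambda$, so the program is stable and $\bar r=1$.

The extreme points of $\Lambda$ are indexed by the sets $I\subset\mathbb N$. The $i$-th pair of $\lambda^I$ is $(0,3)$ for $i\in I$ and $(1,0)$ otherwise. We find
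$$\langle\lambda^I,\bar s\rangle=3\sum_{i\in I}2^{-i},\qquad(B_{\lambda^I}y)_i=\begin{cases}-3y_{i2},&i\in I,\\-y_{i1},&i\notin I.\end{cases}$$
Thus $\mathcal T_0=\{\lambda^\emptyset\}$ and $L_0=1$, whereas $L_\varepsilon=3$ for every $\varepsilon>0$. Theorem 5.1 gives
$$\operatorname{lip}\mathcal S(\bar p,\bar x)=3(\|\bar x\|+1).$$
The factor $3$ can also be read from the solution $\xi(b)_i=\max\{-b_{i1},-3b_{i2}\}$. A perturbation of size $2^{-i}$ activates the $i$-th constraint of the second kind, so every neighborhood of $\bar b$ contains right-hand sides at which such a constraint determines a coordinate of the solution.
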